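\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newenvironment{proof}{\par{\em Proof.}}{\hfill$\Box$\par\medskip}

\begin{document}
\title{Topological lower bounds for the computation of Green generators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inverse of a real $N\times N$ band matrix $A$ of order $r$ admits Green generators of order $r$, which can be computed by the algorithms of Boito and Eidelman. We study how regularly the generators can depend on $A$. For $N\ge r+2$, a continuous choice on all invertible band matrices exists if and only if $r=1$, $3$ or $7$. Continuous generators of order $r+1$ can always be computed, without comparisons.

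For two-sided band matrices with $r\ge2$ and with $\|A\|$, $\|A^{-1}\|$ bounded, the least order at which the generators can be bounded and Lipschitz uniformly in $N$ is exactly $2r$. At the orders $r,\dots,2r-1$, an algorithm that satisfies such bounds along each execution path needs $\Omega(N)$ comparisons, even on orthogonal matrices, and $O(N)$ comparisons suffice.
\end{abstract}

\section{Introduction}

The inverse of a band matrix is usually full, yet it is described by few parameters. If $A$ is invertible and vanishes below its $r$-th subdiagonal, then by Asplund's theorem \cite{Asplund} the submatrices of $A^{-1}$ contained in the part $j-i<r$ have rank at most $r$. This part is therefore generated by a sequence of rows, columns and square matrices of size $r$, called Green generators; see \cite{DV,EGH,VVM} for the general theory. Boito and Eidelman \cite{BE} compute these generators from a QR factorization of $A$, or from an LU factorization if $A$ is strongly regular, at a cost linear in $N$ for two-sided bands. In \cite{BE2} they use them to bound the decay of $A^{-1}$ under diagonal dominance. Fast exact algorithms for other rank-structured formats are given in \cite{PS,PSV}.

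Generators are not unique, and every algorithm makes a choice. When $A$ depends on parameters, and the generators have to be differentiated, interpolated or updated, one would like this choice to be as regular as $A^{-1}$ itself. The LU algorithm of \cite{BE} is rational, but it breaks down when a pivot vanishes. The QR algorithm applies to every invertible matrix, but at each step it calls for an orthogonal matrix of size $r+1$ with a prescribed first column, and the usual Householder and Givens constructions involve a test. We ask whether any algorithm, based on a factorization or not, can avoid such tests.

Related questions have been studied in other settings. Coleman and Sorensen \cite{CS} noted that the null space basis produced by the standard QR factorization is discontinuous. Byrd and Schnabel \cite{BS} showed by topological arguments that, in general, no basis is continuous on all matrices of full rank. Continuous canonical forms for time-invariant linear systems also fail to exist in general \cite{Haz}, and the use of cup products to count the branches of an algorithm goes back to Smale \cite{Smale}. These works are the closest to ours, but they do not settle our problem. The null spaces needed here come from submatrices of an invertible band matrix, and the algorithm may use the whole matrix. For $N=r+1$, for instance, there is no obstruction at all.

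Our results concern real matrices of size $N\ge r+2$, in exact arithmetic. The first group deals with continuity. Generators of order $r$ can be chosen continuously on all invertible band matrices, one- or two-sided, exactly when $r\in\{1,3,7\}$. For even $r$ and one-sided bands, the least number of continuous formulas that cover all cases is $N-r$ (Theorem \ref{count}). With one extra dimension, a single formula is enough for every $r$ (Theorem \ref{sweep}).

The second group contains the main result, and deals with two-sided band matrices for which $\|A\|$ and $\|A^{-1}\|$ are bounded. On this class inversion is Lipschitz in the spectral norm, with a constant independent of $N$. We construct bounded generators of order $2r$ with the same property (Theorem \ref{upper}), and we prove that for $r\ge2$ no smaller order will do. Indeed, below order $2r$ exponentially many bounded Lipschitz formulas are needed to cover the orthogonal band matrices alone (Theorem \ref{main}). The values $r=3,7$ are no exception. To the best of our knowledge, lower bounds of this kind have not been obtained before for Green generators. Note that they concern the generators as functions of $A$, and not the accuracy of the inverse reconstructed from them.

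Section \ref{sec:gen} relates generators to bases of null spaces. Section \ref{sec:qr} presents the algorithm of order $r+1$. Continuous generators of order $r$ are treated in Section \ref{sec:cont}, and uniform bounds in Section \ref{sec:lip}.

\section{Green generators and null spaces}\label{sec:gen}

Let $r\ge1$, $N\ge r+2$ and $1\le s\le N-1$. We denote by $\cA(N,r,s)$ the set of invertible real $N\times N$ matrices such that $A_{ij}=0$ for $i-j>r$ and for $j-i>s$. The choice $s=N-1$ gives the lower band matrices of order $r$, and $s=r$ gives the two-sided ones. All norms are Euclidean or spectral.

For $A\in\cA(N,r,s)$ set $B=A^{-1}$ and
$$
H_k=B(k+1:N,1:k+r),\quad k=0,\dots,N-r.
$$
Consider matrices $p(k),q(k),a(k)$, $k=1,\dots,N-r$, of sizes $1\times\rho$, $\rho\times1$, $\rho\times\rho$, together with $q(0)$ of size $\rho\times r$ and $p(N-r+1)$ of size $r\times\rho$. Set $Q_0=q(0)$, $P_{N-r+1}=p(N-r+1)$ and
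\begin{equation}\label{PQ}
Q_k=\begin{pmatrix}a(k)Q_{k-1}&q(k)\end{pmatrix},\quad
P_k=\begin{pmatrix}p(k)\\P_{k+1}a(k)\end{pmatrix},\quad k=1,\dots,N-r.
\end{equation}
We call $p,q,a$ {\it generators of order $\rho$} for $A^{-1}$ if
\begin{equation}\label{HPQ}
H_k=P_{k+1}Q_k,\quad k=0,\dots,N-r.
\end{equation}
For $\rho=r$ these are the lower Green generators of \cite{BE}, where $q(0)$ is absorbed into $p(1)$ and $a(1)$. The order can always be increased by padding with zeros.

By an algorithm we mean a computation with exact arithmetic operations, square roots and two-way comparisons. The output is continuous on each set of inputs that follow the same execution path. If at most $t$ comparisons are made on any input, there are at most $2^t$ such sets. Our lower bounds hold for coverings by arbitrary sets, so no other property of algorithms is used.

Define the spaces of row vectors
$$
E_k(A)=\{y\in\R^{1\times(k+r)}:\ yA(1:k+r,1:k)=0\},\quad k=0,\dots,N-r.
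$$
If $A=A'\oplus W\oplus A''$, with $A'$ of size $d$ and $W$ of size $n$, then
\begin{equation}\label{sum}
E_{d+k}(A)=\{0\}\times E_k(W),\quad k=0,\dots,n-r.
\end{equation}
The next two lemmas adapt standard realization arguments \cite{DV,EGH}.

\begin{lemma}\label{null}
The space $E_k(A)$ has dimension $r$ and is the row space of $H_k$. Moreover,
\begin{equation}\label{repro}
y=yA(1:k+r,k+1:N)H_k,\quad y\in E_k(A).
\end{equation}
For any generators of order $r$, the rows of $Q_k$ form a basis of $E_k(A)$.
\end{lemma}

\begin{proof}
The first $k$ columns of $A$ are independent and vanish below row $k+r$. Hence $\dim E_k=r$, and $BA=I$ shows that the rows of $H_k$ belong to $E_k$. For $y\in E_k$ we have
$$
\begin{pmatrix}y&0\end{pmatrix}A=\begin{pmatrix}0&yA(1:k+r,k+1:N)\end{pmatrix}.
$$
Multiplying by $B$ and keeping the first $k+r$ entries we get (\ref{repro}), so the rows of $H_k$ span $E_k$. The last claim follows from (\ref{HPQ}).
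\end{proof}

\begin{lemma}\label{real}
For $k=0,\dots,N-r$ let $Q_k$ be a matrix with $\rho$ rows, all in $E_k(A)$, and let $J_k$ be such that $yJ_kQ_k=y$ for $y\in E_k(A)$. Then generators of order $\rho$ are given by $q(0)=Q_0$, $p(N-r+1)=H_{N-r}J_{N-r}$ and
\begin{gather*}
p(k)=B(k,1:k+r-1)J_{k-1},\quad a(k)=Q_k(:,1:k+r-1)J_{k-1},\\
q(k)=Q_k(:,k+r),\quad k=1,\dots,N-r.
\end{gather*}
\end{lemma}

\begin{proof}
Deleting the last entry maps $E_k$ into $E_{k-1}$. Hence $a(k)Q_{k-1}=Q_k(:,1:k+r-1)$, and the matrices $Q_k$ satisfy (\ref{PQ}). In the same way $p(k)Q_{k-1}$ is the first row of $H_{k-1}$, and (\ref{HPQ}) holds for $k=N-r$. The other rows of $H_{k-1}$ are those of $H_k$ without their last entry, so (\ref{HPQ}) follows by downward induction.
\end{proof}

\section{A QR algorithm without comparisons}\label{sec:qr}

The QR algorithm of \cite{BE} carries $r$ working rows from one step to the next. We carry $r+1$ rows, and insert each new row of $A$ along the direction that has just been eliminated. This is Sheffield's device of viewing the modified Gram--Schmidt method as the Householder method on a matrix bordered with zeros; see \cite{BP}. The recursion in Step 3 is the one of \cite[Theorem 4.3]{BE}. In this section and the next one we write $m=N-r-1$.

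\begin{theorem}\label{sweep}
Let $A\in\cA(N,r,s)$. The following steps produce generators of order $r+1$ for $A^{-1}$.

1. Set $Z_1=A(1:r+1,:)$, and for $k=1,\dots,m$ compute
\begin{gather*}
x_k=\|Z_k(:,k)\|,\quad v_k=Z_k(:,k)/x_k,\quad X_k=v_k^TZ_k(:,k+1:N),\\
a(k)=I_{r+1}-v_kv_k^T,\quad Z_{k+1}=a(k)Z_k+v_kA(k+r+1,:).
\end{gather*}

2. Set $\begin{pmatrix}q(0)&v_0\end{pmatrix}=I_{r+1}$, $a(m+1)=I_{r+1}$ and
$$
q(k)=a(k)v_{k-1},\quad k=1,\dots,m+1.
$$

3. Compute $P_{m+1}=Z_{m+1}(:,m+1:N)^{-1}$. Let $p(m+1)$ be its first row and let $p(m+2)$ consist of the other rows. For $k=m,\dots,1$ compute
$$
p(k)=\frac1{x_k}\left(v_k^T-X_kP_{k+1}a(k)\right),\quad
P_k=\begin{pmatrix}p(k)\\P_{k+1}a(k)\end{pmatrix}.
$$

These generators are real analytic on $\cA(N,r,s)$. They require $O(Nr(r+s))$ operations and no comparisons.
\end{theorem}

\begin{proof}
Set $T_k=\begin{pmatrix}Q_{k-1}&v_{k-1}\end{pmatrix}$, so that $T_1=I$ and $Q_k=a(k)T_k$. We claim that
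\begin{equation}\label{inv}
T_kT_k^T=I,\quad Z_k=T_kA(1:k+r,:),\quad Z_k(:,1:k-1)=0
\end{equation}
for $k=1,\dots,m+1$. This is clear for $k=1$. Assume it for some $k\le m$. If $x_k$ were zero, the $r+1$ orthonormal rows of $T_k$ would lie in the $r$-dimensional space $E_k$. Hence $v_k$ is defined. We have $T_{k+1}T_{k+1}^T=a(k)+v_kv_k^T=I$, and the second relation follows from the definition of $Z_{k+1}$. The third holds because $a(k)Z_k(:,k)=0$ and $A(k+r+1,1:k)=0$.

From (\ref{inv}) we get
\begin{equation}\label{ZB}
Z_k(:,k:N)B(k:N,1:k+r)=T_k.
\end{equation}
Let us prove that
\begin{equation}\label{BPT}
B(k:N,1:k+r)=P_kT_k,\quad k=m+1,\dots,1.
\end{equation}
For $k=m+1$ the first factor in (\ref{ZB}) is square. It is invertible because $T_{m+1}$ has rank $r+1$, which gives (\ref{BPT}). If (\ref{BPT}) holds for $k+1$, deleting the last column gives
$$
H_k=P_{k+1}Q_k=P_{k+1}a(k)T_k.
$$
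Multiplying (\ref{ZB}) by $v_k^T$ we obtain $x_kB(k,1:k+r)+X_kH_k=v_k^TT_k$, and (\ref{BPT}) follows for $k$. This proves (\ref{HPQ}) for $k=0,\dots,m$. For $k=m+1$, take the last $r$ rows of (\ref{BPT}) and note that $Q_{m+1}=T_{m+1}$.

Only the columns $k,\dots,k+r+s$ of $Z_k$ can be nonzero, so only the first $r+s$ rows of each $P_{k+1}$ are needed. Since $a(k)$ is a rank-one correction of $I$, each step costs $O(r(r+s))$. The inverse in Step 3 is computed by the Gram--Schmidt method in $O(r^3)$ operations. All divisors are nonzero and all square roots have positive arguments, which gives analyticity.
\end{proof}

To return to order $r$ we need a basis of each hyperplane $v_k^\perp$.

\begin{cor}\label{reduce}
For $k=1,\dots,m$ let the rows of $F_k$ be an orthonormal basis of $v_k^\perp$, and set $F_0=q(0)^T$, $F_{m+1}=p(m+2)$. Then generators of order $r$ are given by $\hat q(0)=\hat p(m+2)=I_r$ and
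$$
\hat p(k)=p(k)F_{k-1}^T,\quad \hat a(k)=F_kF_{k-1}^T,\quad \hat q(k)=F_kv_{k-1},\quad k=1,\dots,m+1.
$$
\end{cor}

\begin{proof}
We have $F_k^TF_k=a(k)$ for $1\le k\le m$, and $F_k^TF_kQ_k=Q_k$ for $0\le k\le m$. Induction in (\ref{PQ}) gives $\hat Q_k=F_kQ_k$ and $\hat P_k=P_kF_{k-1}^T$ for $k\le m+1$. Hence $\hat P_{k+1}\hat Q_k=P_{k+1}Q_k$ for all $k$.
\end{proof}

\section{Continuous generators of order $r$}\label{sec:cont}

The hyperplane $v^\perp$ is the tangent space at $v$ of the unit sphere $S^r\subset\R^{r+1}$. The following family shows that the choice of bases in Corollary \ref{reduce} is part of the problem itself, whatever algorithm is used.

\subsection{A family of band matrices}

For $v_1,\dots,v_\mu\in S^r$ let $V$ be the matrix with these columns, let $U$ be the strictly upper triangular part of $V^TV$, and set
$$
M(v_1,\dots,v_\mu)=\begin{pmatrix}V&I_{r+1}\\U&V^T\end{pmatrix}.
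$$

\begin{lemma}\label{family}
The matrix $M=M(v_1,\dots,v_\mu)$ belongs to $\cA(r+\mu+1,r,\mu)$. For $k=1,\dots,\mu$ there is an isomorphism of $E_k(M)$ onto $v_k^\perp$ that depends continuously on $v_1,\dots,v_\mu$.
\end{lemma}

\begin{proof}
The bandwidths are read off the definition. Subtract from the first block column the second one multiplied by $V$. The block $V$ becomes zero, and $U$ becomes a lower triangular matrix with diagonal entries $-1$. Hence $\det M=\pm1$.

Let $D$ be the matrix obtained by appending the rows $v_1^T,\dots,v_{k-1}^T$ to $I_{r+1}$. Then $M(1:k+r,k)=Dv_k$, and
$$
\begin{pmatrix}M(1:k+r,1:k-1)&D\end{pmatrix}=M(v_1,\dots,v_{k-1})
$$
is invertible (for $k=1$ it is $I_{r+1}$). By the first identity $y\mapsto(yD)^T$ maps $E_k(M)$ into $v_k^\perp$, and by the second this map is injective. Both spaces have dimension $r$.
\end{proof}

\subsection{The number of branches}

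Let $\nu(N,r,s)$ be the least number of sets that cover $\cA(N,r,s)$ and on each of which generators of order $r$ can be chosen continuously. Every algorithm that computes such generators on $\cA(N,r,s)$ has at least $\nu(N,r,s)$ execution paths.

We use the theorem of Bott, Milnor and Kervaire \cite{BM,Ker}: for $r\ge1$, the sphere $S^r$ has $r$ continuous, pointwise independent tangent vector fields only if $r\in\{1,3,7\}$. We also need the cup product argument of \cite{Smale}, for sets that need not be open. For the basic properties of Euler and Stiefel--Whitney classes we refer to \cite{MS}.

\begin{lemma}\label{euler}
Let $r$ be even. Then $X=(S^r)^\mu$ is not a union of sets $Y_1,\dots,Y_\mu$ such that each $Y_k$ carries a continuous unit vector field orthogonal to $v_k$.
\end{lemma}

\begin{proof}
Let $u$ be such a field on $Y_k$, and for $x=(v_1,\dots,v_\mu)$ set $\pi(x)=I-v_kv_k^T$. For $y\in Y_k$ choose $\varepsilon_y>0$ such that $u(y)^T\pi(x)u(y')>0$ whenever $x\in X$ and $y'\in Y_k$ are within $2\varepsilon_y$ of $y$. Let $O_k$ be the union of the open balls with centers $y$ and radii $\varepsilon_y$, and let $\{\varphi_y\}$ be a locally finite partition of unity on $O_k$ subordinate to them. The field $\pi(x)\sum_y\varphi_y(x)u(y)$ has no zeros on $O_k$. Indeed, among the points $y$ with $\varphi_y(x)>0$ take one with the largest $\varepsilon_y$. The others are within $2\varepsilon_y$ of it, so the scalar product of the field with $u(y)$ is positive.

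Thus the Euler class $\chi_k$ of the bundle $v_k^\perp$ vanishes on $O_k$, and it comes from $H^r(X,O_k;\mathbb Z)$. If the sets $O_k$ cover $X$, then $\chi_1\cdots\chi_\mu$ comes from $H^{\mu r}(X,X;\mathbb Z)=0$. But for even $r$ the class $\chi_k$ is twice the pullback of a generator of $H^r(S^r;\mathbb Z)$, so this product is not zero.
\end{proof}

\begin{theorem}\label{count}
Let $N\ge r+2$ and $1\le s\le N-1$.

1. We have $\nu(N,r,s)=1$ if and only if $r\in\{1,3,7\}$. In these cases generators of order $r$ can be computed without comparisons.

2. We always have $\nu(N,r,s)\le N-r$. If $r$ is even, then equality holds for $s\ge N-r-1$, and for every $s$
$$
\nu(N,r,s)\ge1+s\left\lfloor\frac N{r+s+1}\right\rfloor .
$$
\end{theorem}

\begin{proof}
For $r=1,3,7$ identify $\R^{r+1}$ with the complex numbers, the quaternions or the octonions. The products of $v_k$ by the $r$ imaginary units form an orthonormal basis of $v_k^\perp$, and Corollary \ref{reduce} applies. Conversely, restrict continuous generators of order $r$ to the matrices $M(v)\oplus I_{N-r-2}$, $v\in S^r$. By Lemmas \ref{null} and \ref{family}, the rows of $Q_1$ yield $r$ independent tangent fields on $S^r$. Hence $r\in\{1,3,7\}$.

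For the upper bound fix distinct points $z_0,\dots,z_m\in S^r$. For every $A$, one of them differs from all the vectors $v_1,\dots,v_m$ of Theorem \ref{sweep}. On the set of matrices for which $z_j$ has this property, apply the reflection that exchanges $z_j$ and $v_k$ to a fixed orthonormal basis of $z_j^\perp$. This defines $F_k$ continuously, so $m+1=N-r$ sets suffice.

Let $r$ be even. If $s\ge m$, take $\mu=m$ and the family $M(v_1,\dots,v_\mu)$. For general $s$, take $\mu=s\lfloor N/(r+s+1)\rfloor$ and the direct sums of $\mu/s$ matrices $M$, each with its own $s$ vectors, and of an identity matrix. In both cases we have a family in $\cA(N,r,s)$ parameterized by $(S^r)^\mu$. By (\ref{sum}) and Lemmas \ref{null} and \ref{family}, continuous generators on a subset give continuous bases of all the spaces $v_k^\perp$ on it. By Lemma \ref{euler}, more than $\mu$ subsets are needed.
\end{proof}

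{\bf Remark.} The obstruction in part 1 is not caused by ill conditioning. A permutation of the columns turns $M(v)$ into a symmetric matrix with eigenvalues $1$ and $(1\pm\sqrt5)/2$, so its condition number is less than $3$.

\section{Uniformly Lipschitz generators}\label{sec:lip}

We now consider two-sided band matrices and ask for bounds independent of $N$. For $\kappa\ge1$ set
$$
\cB_\kappa=\{A\in\cA(N,r,r):\ \|A\|\le\kappa,\ \|A^{-1}\|\le\kappa\}.
$$
This class contains the orthogonal band matrices of order $r$, and $A\mapsto A^{-1}$ is $\kappa^2$-Lipschitz on it. We call a matrix-valued function {\it $L$-regular} on a set if it is $L$-Lipschitz and its norm is at most $L$ there. A choice of generators is $L$-regular if each of the functions $p(k),q(k),a(k)$ is.

\subsection{The upper bounds}

\begin{theorem}\label{upper}
There is a constant $L_0$, depending only on $r$ and $\kappa$, such that the following statements hold for every $N\ge r+2$.

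1. There are $L_0$-regular generators of order $2r$ on $\cB_\kappa$. For fixed $r$, they are computed with $O(N)$ operations and no comparisons.

2. The class $\cB_\kappa$ is a union of at most $4^{rN}$ sets, each carrying $L_0$-regular generators of order $r$. These can be computed with at most $4^rN$ comparisons.

3. If $r=1$, there are $L_0$-regular generators of order $1$ on $\cB_\kappa$.
\end{theorem}

\begin{proof}
1. Set
$$
Q_k=B(k+1:k+2r,1:k+r),\quad J_k=A(1:k+r,k+1:k+2r),
$$
where rows and columns with index larger than $N$ are zero. The first $k+r$ rows of $A$ vanish beyond column $k+2r$, so (\ref{repro}) gives $yJ_kQ_k=y$ on $E_k$. Each generator of Lemma \ref{real} is a submatrix of $B$, or the product of such a submatrix by a submatrix of $A$, and is therefore $2\kappa^3$-regular. Only the last $2r$ rows of $J_k$ can be nonzero. Hence we need only entries $B_{ij}$ with $-r<i-j\le3r$, and these are supplied by Theorem \ref{sweep}.

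2. For each $k$, let $\hat Q_k$ consist of $r$ rows of $Q_k$ with the largest Gram determinant. There are $\binom{2r}r\le4^r$ candidates, and we group together the matrices for which all the choices agree. By Cramer's rule $Q_k=C\hat Q_k$ with $|C_{ij}|\le1$. Thus $y=(yJ_kC)\hat Q_k$ on $E_k$, with $\|J_kC\|\le2r\kappa$, and the singular values of $\hat Q_k$ lie between $1/(2r\kappa)$ and $\kappa$. It follows that on each group $\hat Q_k$ and $\hat J_k=\hat Q_k^T(\hat Q_k\hat Q_k^T)^{-1}$ are regular, with constants depending only on $r$ and $\kappa$. Apply Lemma \ref{real}.

3. The construction in Theorem \ref{count} gives, after normalization, a unit row $Q_k$ that spans $E_k$ and is smooth on $\cA(N,1,1)$. Let $C=A(1:k+1,1:k)$. Along a smooth path we have $\dot Q_kC=-Q_k\dot C$. Since $\dot Q_k$ is orthogonal to $Q_k$, its transpose lies in the range of $C$, and so $\|\dot Q_k\|\le\|A^{-1}\|\|\dot A\|$. Two points of $\cB_\kappa$ at distance at most $1/(2\kappa)$ are joined by a segment on which $\|A^{-1}\|\le2\kappa$. For more distant points we use $\|Q_k\|=1$. Hence $Q_k$ is $4\kappa$-Lipschitz on $\cB_\kappa$, and we apply Lemma \ref{real} with $J_k=Q_k^T$.
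\end{proof}

In the rest of the section we show that, for $r\ge2$, neither the order in part 1 nor the exponential growth in part 2 can be avoided.

\subsection{A covering lemma}

We equip a power $X^d$ of a metric space with the maximum of the coordinate distances. This is the spectral distance between block diagonal matrices. A {\it line} in $X^d$ is a set obtained by fixing all the coordinates but one. The next lemma is related to Austin's theorem \cite{Austin} that Lipschitz functions on such powers are close in measure to functions of few coordinates. We need a bound exponential in $d$, which we get from a weight of the kind used in Talagrand's inequalities \cite{Tal}.

\begin{lemma}\label{cover}
Let $X$ be a compact connected metric space, covered by $h$ closed balls of radius $\delta/3$. If $X^d$ is covered by at most $\exp(d/(3h^2))$ sets, then there are a line and one of the sets such that every point of the line is within $\delta$ of a point of the set.
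\end{lemma}

\begin{proof}
We may assume that the centers of the balls are distinct. Let $\Gamma$ be the graph on these centers in which points at distance at most $2\delta/3$ are adjacent. It is connected because $X$ is. One of the sets meets $\Gamma^d$ in a subset $U$ with
\begin{equation}\label{large}
|U|\ge h^d\exp(-d/(3h^2)).
\end{equation}
Let $U^+$ consist of the points $x\in\Gamma^d$ for which there is $y\in U$ with $y_j$ equal or adjacent to $x_j$ for every $j$. It is enough to show that $U^+$ contains a line of $\Gamma^d$. Suppose that it does not.

For $x\in U^+$ choose such a point $y=y(x)$ that differs from $x$ in the least possible number $f(x)$ of coordinates. Give $x$ the weight $\omega(x)=e^{-f(x)/h}$, and let $\Omega$ be the total weight of $U^+$. Clearly $\Omega\ge|U|$.

Take a line in direction $j$ that meets $U^+$, and let $x^0$ be its point of largest weight. Within the line there is a path $x^0,\dots,x^t$, with $t<h$, of which only the last point is outside $U^+$. If $y_j(x^i)=x^i_j$, then the point $y(x^i)$ shows that $x^{i+1}\in U^+$ and $f(x^{i+1})\le f(x^i)+1$. Hence there is a first index $i<t$ with $y_j(x^i)\ne x^i_j$, and for this index $\omega(x^i)\ge\omega(x^0)/e$. So the points with $y_j(x)\ne x_j$ carry at least a fraction $1/(eh)$ of the weight of the line.

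Summing over all lines and directions we obtain $\sum_x\omega(x)f(x)\ge d\,\Omega/(eh)$. By Jensen's inequality
$$
h^d\ge|U^+|=\sum_{x\in U^+}\omega(x)e^{f(x)/h}\ge\Omega\exp\frac d{eh^2}\ge|U|\exp\frac d{eh^2},
$$
which contradicts (\ref{large}).
\end{proof}

\subsection{The obstruction at a single index}

Let $r\ge2$, $\ell\ge2$, $k=\ell r$ and $n=2k$. Let $\cW_\ell$ consist of the $n\times n$ matrices of the two forms
\begin{equation}\label{W}
g_1\oplus\dots\oplus g_{2\ell},\quad g_j\in SO(r),\qquad\mbox{and}\qquad
I_i\oplus\tilde g\oplus I_{n-i-r-1},\quad \tilde g\in SO(r+1),
\end{equation}
where $0\le i\le n-r-1$. They are orthogonal band matrices of order $r$. The set $\cW_\ell$ is compact and connected, being a finite union of compact connected sets that contain $I$.

The idea of the next proof is that a Lipschitz function cannot be sensitive to all the blocks $g_j$. It almost ignores one block on each side of the index $k$. Moving a rotation from one of these places to the other then behaves like a closed family, over which $E_k$ does not fit into $\R^{2r-1}$.

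\begin{proposition}\label{window}
Let $r\ge2$ and $\Lambda\ge1$. There is $\ell\ge2$, bounded for fixed $r$ by a polynomial in $\Lambda$, such that no $\Lambda$-regular function $\Phi:\cW_\ell\to\R^{(2r-1)\times(k+r)}$ satisfies
\begin{equation}\label{inj}
\|\Phi(W)y^T\|\ge\|y\|/\Lambda,\quad W\in\cW_\ell,\ y\in E_k(W).
\end{equation}
\end{proposition}

\begin{proof}
Cover the ball of radius $\Lambda$ in $\R^{(2r-1)\times r}$ by $b$ balls of radius $1/(4\Lambda)$. Set $\delta=1/(8\Lambda^2)$ and cover $SO(r)$ by $h$ closed balls of radius $\delta/3$. Both $b$ and $h$ can be taken polynomial in $\Lambda$. Let $\ell\ge2$ be the least integer with $b\le\exp(\ell/(3h^2))$, and suppose that $\Phi$ exists.

1. For the matrices of the first form in (\ref{W}), the space $E_k$ is the span $E^0$ of the last $r$ coordinate vectors of $\R^{k+r}$. For them, the matrix $\Psi$ formed by the last $r$ columns of $\Phi$ has all its singular values at least $1/\Lambda$.

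Let $g_1,\dots,g_\ell$ vary, keep the other blocks equal to $I_r$, and cover $SO(r)^\ell$ by the preimages under $\Psi$ of the $b$ balls. Lemma \ref{cover} gives a line on which any two values of $\Psi$ differ by at most $1/(2\Lambda)+2\Lambda\delta<1/\Lambda$. The segments joining these values to one of them consist of matrices of rank $r$. So the restriction of $\Psi$ to the line is homotopic to a constant through matrices of rank $r$. Since $SO(r)$ is path connected, the same is true after the fixed blocks of the line are replaced by $I_r$.

Write $W_i(g)=I_i\oplus g\oplus I_{n-i-r}$ for $g\in SO(r)$. We have found an index $\alpha\le k-r$ such that $g\mapsto\Psi(W_\alpha(g))$ is homotopic to a constant through matrices of rank $r$. The same argument for $g_{\ell+1},\dots,g_{2\ell}$ gives an index $\beta\ge k$ with this property.

2. The maps $W_i$ and $W_{i+1}$ are homotopic in $\cW_\ell$. Indeed,
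$$
1\oplus g=\sigma(g\oplus1)\sigma^T,\quad
\sigma=\begin{pmatrix}0&(-1)^r\\I_r&0\end{pmatrix}\in SO(r+1),
$$
and $\sigma$ is joined to $I_{r+1}$ by a path in $SO(r+1)$. Hence there is a homotopy $W(g,t)\in\cW_\ell$, $0\le t\le1$, from $W_\alpha$ to $W_\beta$.

Let $\Sigma$ be the suspension of $SO(r)$, realized as $SO(r)\times[-1,2]$ with each end collapsed to a point. Define a subbundle $\cE$ of $\Sigma\times\R^{k+r}$ with fiber $E_k(W(g,t))$ for $0\le t\le1$ and $E^0$ for the other values of $t$. The function $\Phi(W(g,t))$, continued over the two cones by the homotopies of Step 1, embeds $\cE$ in $\Sigma\times\R^{2r-1}$. Let $\cE'$ be the complement of the image, which has rank $r-1$, and let $\cC$ be the orthogonal complement of $\cE$ in $\Sigma\times\R^{k+r}$. By the Whitney product formula the total Stiefel--Whitney classes satisfy $w(\cC)=w(\cE)^{-1}=w(\cE')$. Therefore
\begin{equation}\label{wr}
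w_r(\cC)=0.
\end{equation}

3. For $0\le t\le1$ the first $k$ columns of $W(g,t)$, viewed in $\R^{k+r}$, form a frame of $\cC$. At $t=1$ they are $e_1,\dots,e_k$, because $\beta\ge k$, so this frame extends to the cone $t\ge0$. On the cone $t\le0$ we have the frame $e_1,\dots,e_k$. At $t=0$ the two frames are related by the matrix $I_\alpha\oplus g\oplus I_{k-\alpha-r}$. Hence $\cC$ is the sum of a trivial bundle and of the bundle $\xi$ of rank $r$ with clutching function $g\mapsto g$, and $w_r(\cC)=w_r(\xi)$.

The class $w_r(\xi)$ is the mod $2$ reduction of the primary obstruction to a nowhere zero section \cite[\S12]{MS}. The first frame vector of $\xi$ on the cone $t\ge0$ has coordinates $\tau(g)=ge_1$ in the other frame. So, under the isomorphism
$$
H^r(\Sigma;\mathbb Z_2)\cong H^{r-1}(SO(r);\mathbb Z_2),
$$
the class $w_r(\xi)$ is the pullback by $\tau$ of the generator of $H^{r-1}(S^{r-1};\mathbb Z_2)$. Compose $\tau$ with the map
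$$
\R P^{r-1}\to SO(r),\quad \pm u\mapsto(I-2uu^T)(I-2e_1e_1^T),\quad\|u\|=1.
$$
The result is $\pm u\mapsto2u_1u-e_1$. It sends the hyperplane $u_1=0$ to $-e_1$, and its complement homeomorphically onto the rest of $S^{r-1}$, so its degree mod $2$ is $1$. Thus $w_r(\xi)\ne0$, in contradiction with (\ref{wr}).
\end{proof}

\subsection{The lower bound}

A second application of Lemma \ref{cover} turns the obstruction at one index into an exponential bound.

\begin{theorem}\label{main}
Let $r\ge2$ and $L\ge1$. There are $c>0$ and $N_0$, depending only on $r$ and $L$, with the following property. If $N\ge N_0$ and the orthogonal matrices in $\cA(N,r,r)$ are covered by sets, each carrying $L$-regular generators of order less than $2r$, then the number of sets is larger than $e^{cN}$. For fixed $r$, the number $N_0$ is bounded by a polynomial in $L$.
\end{theorem}

\begin{proof}
By padding we may assume that the order is $2r-1$. Set
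$$
L_1=(2r)^2L^{2r},\quad\Lambda=2rL_1,\quad\delta=\frac1{4L_1\Lambda}.
$$
Take $\ell$ from Proposition \ref{window}, and set $k=\ell r$, $N_0=n=2k$. Cover $\cW_\ell$ by $h$ closed balls of radius $\delta/3$, and set $c=1/(6nh^2)$. For $N\ge n$ let $d=\lfloor N/n\rfloor$, and identify $\cW_\ell^d$ isometrically with the set of matrices
$$
A=W^{(1)}\oplus\dots\oplus W^{(d)}\oplus I_{N-dn},\quad W^{(j)}\in\cW_\ell.
$$
Suppose that the number of sets is at most $e^{cN}$. Since $e^{cN}\le\exp(d/(3h^2))$, Lemma \ref{cover} gives a set $Y\subset\cW_\ell^d$ that carries $L$-regular generators, and a line whose points are all within $\delta$ of points of $Y$. Let $W^{(j)}$ be the block that varies along the line, and set $K=(j-1)n+k$.

For $A\in\cW_\ell^d$ the inverse $B=A^T$ is a band matrix, so $H_K$ vanishes outside its $2r\times2r$ corner
$$
G(A)=B(K+1:K+2r,K-r+1:K+r).
$$
By Lemma \ref{null}, every $y\in E_K(A)$ vanishes outside its last $2r$ entries, which we collect in a column $\tilde y$. The vector $B\begin{pmatrix}y&0\end{pmatrix}^T$ has norm $\|y\|$, and its first $K$ entries are zero by the definition of $E_K$. Therefore
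\begin{equation}\label{iso}
\|G(A)\tilde y\|=\|y\|,\quad y\in E_K(A).
\end{equation}

On $Y$ we have $G=\tilde P\tilde Q$, where $\tilde P$ consists of the first $2r$ rows of $P_{K+1}$ and $\tilde Q$ of the last $2r$ columns of $Q_K$. By (\ref{PQ}), each of these rows and columns is a row or a column of a product of at most $2r$ generators. Such a product is $2rL^{2r}$-regular, so $\tilde P$ and $\tilde Q$ are $L_1$-regular on $Y$. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant \cite{McS}. Extending each entry, we obtain an extension of $\tilde Q$ that is $\Lambda$-Lipschitz on $\cW_\ell^d$.

Let $A$ lie on the line, and choose $A'\in Y$ with $\|A-A'\|\le\delta$. Then $\|\tilde Q(A)\|\le L_1+\Lambda\delta\le\Lambda$. For a unit vector $y\in E_K(A)$, formula (\ref{iso}) gives
$$
\|\tilde P(A')\tilde Q(A')\tilde y\|=\|G(A')\tilde y\|\ge1-\delta,
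$$
and hence
$$
\|\tilde Q(A)\tilde y\|\ge\frac{1-\delta}{L_1}-\Lambda\delta\ge\frac1{2L_1}\ge\frac1\Lambda.
$$
Regard $\tilde Q(A)$ as a function of $W^{(j)}$, and add $k-r$ zero columns on its left. By (\ref{sum}) we obtain a $\Lambda$-regular function on $\cW_\ell$ that satisfies (\ref{inj}). This contradicts Proposition \ref{window}.
\end{proof}

\begin{cor}
Let $r\ge2$ and $\kappa\ge1$.

1. The least order for which $\cB_\kappa$ carries $L$-regular generators, with $L$ independent of $N$, is $2r$. At any smaller order $L\ge\gamma N^\gamma$, where $\gamma>0$ depends only on $r$.

2. Let $r\le\rho<2r$ and fix $L\ge\max(1,L_0)$. Consider the algorithms that compute generators of order $\rho$ on $\cB_\kappa$ and whose output is $L$-regular on the inputs of each execution path. The least worst-case number of comparisons of such an algorithm is $\Theta(N)$.
\end{cor}

\begin{proof}
The upper bounds are those of Theorem \ref{upper}. If a single set suffices at an order less than $2r$, then Theorem \ref{main} gives $N<N_0$, and $N_0$ is bounded by a polynomial in $\max(1,L)$. Since $p(1)q(0)$ is a unit vector for $A=I$, we have $L\ge1$, and part 1 follows. An algorithm with at most $t$ comparisons yields a covering by at most $2^t$ sets, so $2^t>e^{cN}$ for $N\ge N_0$.
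\end{proof}

\section{Conclusions and future work}

The order $r$ of the generators computed in \cite{BE} is minimal for each single matrix, but a regular dependence on the matrix may require more. For real invertible band matrices of size $N\ge r+2$, continuity costs one extra dimension unless $r\in\{1,3,7\}$. For well-conditioned two-sided band matrices with $r\ge2$, bounded generators with a Lipschitz constant independent of $N$ require either twice the order or a linear number of comparisons. In particular, the algorithm of Theorem \ref{sweep}, and its reduction to order $r$ for $r=3,7$, cannot be uniformly regular when $r\ge2$.

Some questions remain open. For odd $r\notin\{1,3,7\}$ we have proved only that $2\le\nu(N,r,s)\le N-r$, since the Euler class gives no information. We have not determined how the constant in Theorem \ref{main} should depend on $L$. Finally, the lower bound of that theorem applies to one-sided bands as well, but we do not know whether, for $r\ge2$, any order independent of $N$ allows uniformly regular generators in that case.

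\end{document}
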